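# Random Majority Opinion Diffusion on Tori: Polynomial Stabilization in Dimension Two, Exponential Worst Case in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let every node of a graph be blue or white. In the Random Majority Model (RMM), all nodes repeatedly and simultaneously adopt the color held by most of their neighbors, and ties are decided by fair coins. RMM is known to stabilize in $\mathcal O(n^2)$ expected rounds on the $n$-node cycle, and to need exponentially many rounds on a specially built graph with two hubs. We determine which behavior occurs on the $d$-dimensional torus, for every $d$.

On the $L\times L$ torus, with $n=L^2$, RMM stabilizes from every coloring in $\mathcal O(n^2\log n)$ expected rounds and ends with period one or two. Some colorings need $\Omega(n^{3/2})$ rounds. The relaxation time, which is the inverse of the asymptotic rate at which the probability of not having stabilized decays, is $\Theta(L^3)$.

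For every fixed $d\ge3$ and all sufficiently large side lengths, the worst-case stabilization time, the relaxation time, the largest periodicity and the number of stable colorings are all $2^{\Theta(n)}$. Up to the constant in the exponent, no graph is slower than the three-dimensional torus.

The proofs also give relaxation time $\Theta(L^3)$ for $d=2$, and $2^{\Omega(n)}$ for $d\ge 3$, in the zero-temperature Glauber dynamics of the Ising model.

## 1 Introduction

People tend to adopt the view held by most of their contacts, and the majority rule is the simplest description of this tendency. The rule is incomplete until one says what happens when the contacts are evenly split. If a tied node keeps its opinion, then on a graph with $m$ edges the process settles within $\mathcal O(m)$ rounds [7, 12].

Zehmakan [16] showed that deciding ties by coin tosses can make the process exponentially slow. His example has two hubs of linear degree, tuned so that one of them changes its opinion only when linearly many coins agree. For cycles he proved a tight quadratic bound, and he asked which graphs admit a polynomial bound.

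One might hope that slow convergence requires such tuning, and disappears when all nodes look alike and have few neighbors. The torus is the natural test case. It is the higher-dimensional version of the cycle, and on it RMM is the synchronous form of the zero-temperature Ising dynamics. We study two questions:

1. How long can RMM take to stabilize on a torus?
2. How complicated can its final behavior be?

Both answers change completely between dimensions two and three.

**Roadmap.** The remainder of this section gives definitions, our results and earlier work. Section 2 treats $d\ge3$, Section 3 treats $d=2$, and Section 4 treats asynchronous updates.

### 1.1 Preliminaries

**Graph Definitions.** A graph has $n$ nodes and $m$ edges. The $d$-dimensional *torus* has node set $\mathbb Z_{L_1}\times\dots\times\mathbb Z_{L_d}$. Two nodes are adjacent if they differ by $\pm1$ in one coordinate and agree in the others.

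**Model.** A *coloring* $\xi$ gives each node the value $+1$ (blue) or $-1$ (white). Let $S_v(\xi)$ be the sum of $\xi$ over the neighbors of $v$. In RMM, $\xi_{t+1}(v)$ is the sign of $S_v(\xi_t)$, and it is an independent uniform sign if $S_v(\xi_t)=0$. A coloring is *stable* if every node agrees with a strict majority of its neighbors.

**Stabilization Time and Periodicity.** We use the terminology of [16]. An *absorbing component* is a closed strongly connected component of the Markov chain on colorings. Colorings outside all absorbing components are *transient*. Let $T$ be the first round in which the process is in an absorbing component. The *stabilization time* is $\mathbb E[T]$, and $T^*$ is its maximum over initial colorings. The *periodicity* is the size of the absorbing component reached.

**Relaxation Time.** Start from a uniformly random coloring. The *relaxation time* $\tau$ is defined by
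$$1/\tau=-\lim_{t\to\infty}t^{-1}\ln\mathbb P[T>t].$$
Equivalently, $e^{-1/\tau}$ is the spectral radius of the transition matrix restricted to transient colorings. The following crude bounds are proved in Appendix A.

**Lemma 1.** *On every graph, $T^*\le(2m+1)8^n$, $\tau\le eT^*+1$, and $T^*\le(2m+1)(n\tau+\tau+2)$.*

**Resilient Sets.** A set is *resilient* if each of its nodes has more than half of its neighbors in the set. A monochromatic resilient set never changes color.

**Asymptotics.** Implicit constants depend only on $d$, and $A\lesssim B$ means $A=\mathcal O(B)$.

### 1.2 Our Contribution

**Contribution 1: Dimension Three and Higher.** For fixed $d\geq3$ and large enough sides, $T^*$, $\tau$, the largest periodicity and the number of stable colorings are all $2^{\Theta(n)}$ (Theorem 2). All sides but one may be constant. Such a torus is vertex-transitive, has bounded degree and has conductance $\Theta(1/n)$, just like a cycle. So these properties do not decide whether RMM is fast.

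**Contribution 2: Dimension Two.** On the $L\times L$ torus, the periodicity is at most two and $\tau=\Theta(L^3)$. A coloring with $h$ bichromatic edges stabilizes in $\mathcal O(L^3+hL^2\log L)$ expected rounds (Theorem 3). For even $L$ and $h=4L$, this is tight up to the logarithm. Over all colorings we obtain $n^{3/2}\lesssim T^*\lesssim n^2\log n$, and we do not close this gap.

**Contribution 3: Zero-Temperature Glauber Dynamics.** With asynchronous updates, the relaxation time is $\Theta(L^3)$ on the $L\times L$ torus and $2^{\Omega(n)}$ on large tori of dimension $d\ge3$ (Corollary 10).

**Contribution 4: Proof Techniques.** For $d\ge3$, we use resilient sets to carve a partial order out of the torus, on whose down-sets RMM performs a random walk. For $d=2$, the difficulty is that color boundaries merge, split and wind around the torus. We avoid following them in time. We prove static inequalities which charge each geometric feature to a Dirichlet form, and we bound the sum of this form over time by entropy.

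### 1.3 Related Work

**Droplets.** Earlier sharp time bounds concern a finite droplet of one color surrounded by the other. Under asynchronous updates, a square droplet of side $L$ in the plane vanishes in time $\Theta(L^2)$ [3, 6]. In higher dimensions a cube vanishes in time at most $L^2\operatorname{polylog}L$ [3, 10]. For RMM in the plane, Fatès, Marcovici and Taati [5] proved $\mathcal O(L^3)$, and Yang and Zhong [15] obtained $\Theta(L^2)$. These results do not cover colorings in which both colors wind around a torus. We know of no earlier polynomial bound for all colorings of the two-dimensional torus.

**Predictions from Statistical Physics.** Spirin, Krapivsky and Redner [13] argued heuristically that diagonal stripes live for time $L^3$ and set the longest time scale in two dimensions. Corollary 10 confirms this scale and shows that no other pattern decays at a slower order of rate.

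In three dimensions, the same authors [14] found *blinkers*, which are regions that fluctuate forever. They expected $\exp(\Theta(n^{1-1/d}))$ stable colorings for $d\geq 3$, and Theorem 2 shows that there are many more. Olejarz, Krapivsky and Redner [11] gave heuristic and numerical evidence for a time scale $\exp(\Theta(L^2))$ in three dimensions, caused by blinkers that merge only when fully inflated. Our construction develops their mechanism and shows that the slowest scale is exponential in the volume. It does not contradict their prediction for typical runs.

**Methods.** The parity splitting in Section 3.1 appears in [5, 15]. Placing a plane between two oppositely colored layers is used in [3]. Counting corners to compute an area drift is classical [4], and our use of it extends the martingale for cycles in [16]. We also use canonical paths [9] and the entropy method [8]. Lemma 9 is a metric-space form of the proof by Anshu, Arad and Vidick [2] of the detectability lemma [1].

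## 2 Stabilization Time and Periodicity in Dimension Three and Higher

**Theorem 2.** *For every $d\ge3$ there is an $L_0$ such that the following holds on every $d$-dimensional torus whose sides are all at least $L_0$. In RMM, each of $T^*$, $\tau$, the largest periodicity and the number of stable colorings is $2^{\Theta(n)}$.*

We will freeze most nodes and leave a network of thin wires free. The process can stabilize only after blue has filled $\Omega(n)$ dead ends of the network at the same time.

### 2.1 The Construction

Write a node as $(x,y_2,\dots,y_d)$. We assign each node a *value* in $\{-1,0,1\}$, where $0$ means free.

**Marks.** For $2\le j\le d$, choose an even number of *marks* in $\mathbb Z_{L_j}$, with consecutive marks at distance between 14 and 42. Let $s_j$ be $0$ on the marks, and alternately $+1$ and $-1$ on the *gaps* between them.

**Stations.** In $\mathbb Z_{L_1}$ choose *stations* $z_0,z_1,\dots,z_k,z_{-k},\dots,z_{-1}$ in this cyclic order, with the same bounds on distances. Put $J=k-2(d-1)$. Each station has a *direction*:

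- The *source* $z_0$ and the *tooth stations* $z_{\pm1},\dots,z_{\pm J}$ have direction 2.
- For $2\le i\le d$, the *link stations* $z_{\pm(J+2i-3)}$ and $z_{\pm(J+2i-2)}$ have direction $i$.

Every direction occurs an even number of times among the non-source stations. Let $\varepsilon_i(x)$ be $0$ at the non-source stations of direction $i$, and alternately $+1$ and $-1$ on the intervals between them.

Divide $\mathbb Z_{L_1}$ into *blocks* by assigning each $x$ to a nearest station. For a node in a block of direction $i$, put
$$c=\varepsilon_i(x)s_i(y_i),\qquad r=\varepsilon_j(x)s_j(y_j),$$
where $j$ is the smallest index other than $i$ with $s_j(y_j)\neq0$. If there is no such index, put $r=0$. For $j\ne i$, the function $\varepsilon_j$ is a nonzero constant on the block.

**Pins.** Consider the block of a station $z$ of direction $i$. A *pin* is a colored $2\times2$ square in the $(x,y_i)$-plane. It contains all nodes that project into the square. We place three kinds of pins.

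1. If $z\ne z_0$, then at each mark $a$ we place the four squares $\{z\pm1,z\pm2\}\times\{a\pm1,a\pm2\}$, each colored by $c$.
2. To *cut* the gap following a mark $a$, we place one pin at $y_i\in\{a+5,a+6\}$ and a second pin, of the opposite color, at $y_i\in\{a+7,a+8\}$. Each covers $x=z$ and the adjacent value of $x$ at which $c$ equals its color. At a tooth station we cut every gap, with the white pin first. At the link stations of direction $i$ we cut a single gap, the same one at all of them. There the white pin is first at $z_{\pm(J+2i-3)}$, and the blue pin is first at $z_{\pm(J+2i-2)}$.
3. If $z=z_0$, then at each mark $a$ we place the blue pin $\{z_0,z_0+1\}\times\{a,a'\}$, where $a'$ is the neighbor of $a$ at which $c=1$.

A node in a pin gets the color of the pin as its value. Any other node gets value $r$ if $r\ne0$, and value $c$ if $r=0$.

```
x = z+2    . B B b b b b b b b b b B B .
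x = z+1    . B B b b b b B B b b b B B .
x = z      . . . . . W W B B . . . . . .
x = z-1    . W W w w W W w w w w w W W .
x = z-2    . W W w w w w w w w w w W W .
```

*Figure 1: One gap at a tooth station, in a plane where $r=0$. Capital letters are pins and dots are free nodes.*

By construction, pins of the same color are at distance at least 3. Also, a pin has color $c$ wherever it covers a position with $c\ne0$.

**Claim 1.** *The nodes of value $+1$ form a resilient set, and so do the nodes of value $-1$.*

*Proof.* We find $d+1$ neighbors of the same value. Let the block have direction $i$. Call the four neighbors in directions $x$ and $y_i$ *planar*, and call the other $d-2$ directions *transversal*.

A node in a pin has $2+2(d-2)\ge d+1$ neighbors in that pin.

Any other node of nonzero value has a like neighbor in each transversal direction $j$. If $r=0$, or if $j$ precedes the index defining $r$, then its two neighbors in that direction have opposite nonzero values of $r$. If $j$ is that index, one neighbor lies in the same gap. If $j$ is later, both neighbors have the same $r$. It remains to find three like planar neighbors.

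Suppose $r\neq0$. A planar neighbor has value $r$ unless it lies in a pin of the opposite color or in another block. The first exception occurs at most once, by the spacing of the pins. The second occurs at most once, and only far from all pins.

Suppose $r=0$ and $c\ne0$. A planar neighbor has value $c$ unless $\varepsilon_is_i$ vanishes there. This also holds across a block boundary, because $s_i$ is the only nonzero $s_j$. Two exceptions would require the node to be next to both a non-source station and a mark. It would then lie in a pin of the first kind. ∎

**Rails and Rungs.** The free nodes lie on two kinds of paths.

- A *rail* is a line in direction $x$ on which every $y_j$ is a mark, with the source pin removed. Let $R$ be the number of rails.
- At a non-source station of direction $i$, take the lines in direction $y_i$ that meet the rails. The cuts divide them into *rungs*, each running between a blue pin and a white pin.

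Fix $x^*$ midway between $z_k$ and $z_{-k}$. The rail nodes with $x=x^*$ are the *gates*, and their neighbors on the rails are the *terminals*. Orient both halves of each rail from the source pin to the gate. Orient each rung from its blue pin to its white pin. This orientation is acyclic.

If no rail or rung passes through a free node in some direction, then its two neighbors in that direction have values $+1$ and $-1$. Along each rail or rung through it, a free node other than a gate has one predecessor and one successor. The predecessor is free or in a blue pin, and the successor is free or in a white pin. A gate has two predecessors.

A rung at a tooth station meets exactly one rail. It has at least five nodes before the rail, its *lower tooth*, and exactly four after it, its *upper tooth*. On each side of the source there are $JR=\Theta(n)$ such rungs.

### 2.2 The Analysis

Let $P$ be the set of free nodes other than gates. A *down-set* is a subset of $P$ that contains the free predecessors of each of its nodes. Let $I$ be a uniformly random down-set.

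**Claim 2.** *Every terminal belongs to $I$ with probability at most $\theta=2^{-\Omega(n)}$.*

*Proof.* No edge joins the parts of $P$ on the two sides of the source, so we consider only the terminal's side.

The rungs at the two link stations of direction $i$ visit their rails in opposite orders. Hence a directed path can use them to move from any rail to any rail that differs from it only in $y_i$. Using all directions in turn, it can move from any rail to any other.

So a down-set containing the terminal contains all rail nodes up to the last tooth station, and all lower teeth. It has at most five possibilities on each upper tooth. Only $CR$ further nodes remain, where $C$ depends only on $d$. Thus there are at most $5^{JR}2^{CR}$ such down-sets.

Choosing an initial segment of each lower tooth already gives $6^{JR}$ down-sets. We may take $\theta=(5/6)^{JR}2^{CR}$, which is $2^{-\Omega(n)}$ when $L_0$ is large. ∎

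Color the nodes of nonzero value by their values. Color $I$ blue and the other free nodes white.

**Claim 3.** *From this random coloring, all gates are white in round $t$ with probability at least $1-nt\theta$.*

*Proof.* First hold the gates white artificially. Suppose that the blue part of $P$ is a down-set, and let $v\in P$.

- If $v$ has a white predecessor, then all its successors are white, so it has at least $d+1$ white neighbors.
- If $v$ has a blue successor, then all its predecessors are blue, so it has at least $d+1$ blue neighbors.
- Otherwise $v$ is tied, and both of its colors give down-sets.

Updating $v$ therefore chooses uniformly among the down-sets that agree with the current one outside $v$. This preserves the uniform distribution.

The source pins and the cuts make $P$ avoid a coordinate hyperplane in every direction. Hence $P$ induces a bipartite graph. In RMM, each class in round $t+1$ depends only on the other class in round $t$. So the colors of a class in round $t$ can be generated by $t$ alternating updates of the two classes. It follows that each terminal is blue in each round with probability at most $\theta$.

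A gate whose two terminals are white has $d+1$ white neighbors. So the artificial constraint has no effect before some terminal is blue, and a union bound finishes the proof. ∎

**Claim 4.** *A coloring that agrees with all nonzero values and has a white gate is transient.*

*Proof.* Resolve every tie in favor of blue. A free node whose predecessors are blue has at least $d$ blue neighbors. By induction along the orientation, all free nodes eventually become blue.

Now take the nodes of value $+1$, the gates, and the free nodes with a directed path to a gate. This set is resilient. A gate has $(d-1)+2$ neighbors in it. Any other free node in it has the $d$ neighbors just counted and a successor. So the gates stay blue, and the original coloring cannot recur. ∎

*Proof of Theorem 2.* The upper bounds follow from Lemma 1 and the fact that there are $2^n$ colorings.

Claims 3 and 4 give $\mathbb P[T>\lfloor1/(2n\theta)\rfloor]\ge1/2$. Hence $T^*=2^{\Omega(n)}$, and Lemma 1 gives $\tau=2^{\Omega(n)}$.

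For the periodicity, start with all free nodes blue. The rails then stay blue, so each upper tooth joins a permanently blue node to a permanently white one. Resolving its ties in favor of one color for four rounds gives the whole tooth that color. This can be done independently on all upper teeth. Every absorbing component that can be reached therefore has at least $2^{2JR}$ colorings.

For stable colorings, divide the torus along $x$ into alternately blue and white slabs of thickness between 2 and 5. In each white slab take the columns that cross it and have cross-section $\prod_{j\ge2}\{4a_j,4a_j+1\}$, where $0\le a_j<\lfloor L_j/4\rfloor$. Recolor any subfamily of these $\Theta(n)$ columns blue. A node in a recolored column has $(d-1)+2$ like neighbors. Every other node has at least $2d-2\ge d+1$. All these colorings are stable. ∎

## 3 Stabilization Time and Periodicity in Dimension Two

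**Theorem 3.** *Consider RMM on the $L\times L$ torus, for sufficiently large $L$.*

1. *The periodicity is at most two, and $\tau=\Theta(L^3)$.*
2. *Some coloring has stabilization time $\Omega(L^3)$. For even $L$, it can be chosen with $4L$ bichromatic edges.*
3. *Every coloring with $h$ bichromatic edges has stabilization time $\mathcal O(L^3+hL^2\log L)$. In particular, $T^*=\mathcal O(n^2\log n)$.*

### 3.1 Alternating Updates and Color Boundaries

**Alternating Updates.** Let $\Lambda=\{z\in L\mathbb Z^2:z_1+z_2\text{ is even}\}$ and $\Gamma=\mathbb Z^2/\Lambda$. We call the elements of $\Gamma$ *cells*. There are at most $2L^2$ cells, and each row or column has at most $2L$. The parity of $z_1+z_2$ splits the cells into classes 0 and 1. Each class projects injectively to the torus.

Put $\xi_{-1}=\xi_0$. Define the *state* $\sigma_t\in\{\pm1\}^\Gamma$ by reading $\xi_t$ on class $t\bmod2$ and $\xi_{t-1}$ on the other class. Round $t$ then updates class $t\bmod 2$ by the majority rule, with independent coins.

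For odd $L$ this describes all of RMM. For even $L$, RMM consists of this process and a second copy with the classes exchanged.

Let $a(v)$ be the number of neighbors of $v$ with the opposite color. The cell $v$ is *tied* if $a(v)=2$ and *unhappy* if $a(v)\ge3$. A state is *frozen* if it has no tied or unhappy cell. The *energy* is the number of bichromatic edges of $\Gamma$. Flipping a tied cell preserves it, and flipping an unhappy cell lowers it by at least 2.

We will see that the process freezes almost surely. Hence every absorbing component of RMM consists of at most two colorings, without ties. The time at which all copies are frozen differs from $T$ by at most one. It suffices to study one copy.

**The Dirichlet Form.** Write $\sigma^v$ for $\sigma$ with $v$ flipped. Define an orthogonal projection $P_v$ on functions $g$ of the state. The value $P_vg(\sigma)$ is $(g(\sigma)+g(\sigma^v))/2$ if $v$ is tied, $0$ if $v$ is unhappy, and $g(\sigma)$ otherwise. With $U(\sigma)$ the number of unhappy cells, put
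$$D=D(g)=\sum_v\|g-P_vg\|^2=\sum_\sigma\Big(\frac14\sum_{v\text{ tied}}(g(\sigma)-g(\sigma^v))^2+U(\sigma)g(\sigma)^2\Big).$$
For a function $Z$ of the state, write $\langle Z\rangle=\sum_\sigma Z(\sigma)g(\sigma)^2$. In particular, $\langle U\rangle\le D$.

**Arrows and Turns.** Draw the cells as unit squares, and call their corners *points*. An *arrow* is a unit segment between unlike cells, directed with blue on its left. Its direction is $\mathsf E$, $\mathsf N$, $\mathsf W$ or $\mathsf S$.

Each point has equally many incoming and outgoing arrows. A point with two of each is a *crossing*. The four cells around a crossing form a checkerboard. Its two incoming arrows have opposite directions, as do its two outgoing arrows.

A *turn* is an incoming arrow and a perpendicular outgoing arrow at the same point. They are sides of one cell, the *corner cell* of the turn. The *sign* of the turn is the color of that cell, so left turns are positive. A tied cell is either the corner cell of exactly one turn, or a *neck*, whose two unlike neighbors are opposite each other.

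**Facets.** A *facet* is a maximal monochromatic run in a row or column, other than the whole row or column, with only cells of the opposite color along one side. An unhappy cell is a facet of length one.

Let $F$, $X$, $Y$ and $Q$ count the facets, crossings, necks and turns of a state. Let $K$ be the sum of the signs of its turns.

**Staircases.** Fix two perpendicular directions, such as $\{\mathsf E,\mathsf N\}$. Every point has at most one incoming and one outgoing arrow with these directions. These arrows therefore form point-disjoint paths and cycles, the *open* and *closed staircases* of this type.

Each turn belongs to exactly one staircase, and signs alternate along a staircase. Flipping a tied corner cell exchanges the order of two consecutive steps of its staircase and changes no other arrow.

### 3.2 Static Inequalities

The inequalities of this subsection hold for every function $g$.

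**Lemma 4.** *We have $\langle F\rangle\lesssim L^2D$, $\langle X\rangle\lesssim LD$ and $\langle Y\rangle\lesssim L^2D$.*

*Proof.* Let $v_1,v_2,\dots$ be the cells of a facet of $\sigma$, listed from one end. Flip them in order, and let $\sigma^{(i)}$ be the state just before $v_i$ is flipped. In $\sigma^{(i)}$ the cell $v_i$ is tied or unhappy, and the last cell is unhappy. Let $v_s$ be the first unhappy one. By Cauchy–Schwarz,
$$g(\sigma)^2\le2L\Big(\sum_{i<s}\big(g(\sigma^{(i)})-g(\sigma^{(i+1)})\big)^2+g(\sigma^{(s)})^2\Big).\tag{1}$$
The pair $(\sigma^{(i)},v_i)$, the direction of travel and the index $i\le2L$ determine $\sigma$ and the facet. Summing (1) proves the first bound.

From a crossing, move left as long as the row above and the row below both keep their colors. Eventually one row changes color. Its run is a facet whose right end is at the crossing. Apply (1) from that end. The other row is untouched, and the crossing is at its first color change to the right of $v_i$. So the index $i$ need not be specified, which saves a factor of $L$.

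For a neck, assume that $v=(0,0)$ is blue and $(0,\pm1)$ are white. If $(1,\pm1)$ are both white, then $(1,0)$ is unhappy in $\sigma^v$. Otherwise assume that $(1,1)$ is blue. Move left from column 0 while row 0 is blue and row 1 is white. If row 1 changes color, then $\sigma$ has a facet ending at $(0,1)$. If only row 0 changes, then $\sigma^v$ has a facet ending at $(-1,0)$.

In every case $v$ is adjacent to an end of a facet of $\sigma$ or $\sigma^v$. The third bound follows from the first and from $g(\sigma)^2\le2g(\sigma^v)^2+2(g(\sigma)-g(\sigma^v))^2$. ∎

The next lemma is a summation by parts.

**Lemma 5.** *Let $w(\sigma,v)$ be defined for tied $v$, with $|w|\le2$ and $w(\sigma^v,v)=w(\sigma,v)$. Let $W(\sigma)$ count the tied cells with $w\ne0$. Then*
$$\Big|\Big\langle\sum_{v\text{ tied}}\sigma(v)w(\sigma,v)\Big\rangle\Big|\lesssim\sqrt{D\langle W\rangle}.$$

*Proof.* Pair $(\sigma,v)$ with $(\sigma^v,v)$. The sum becomes $\frac12\sum_{\sigma,v}\sigma(v)w(\sigma,v)\big(g(\sigma)^2-g(\sigma^v)^2\big)$. Factor the difference of squares and apply Cauchy–Schwarz. ∎

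**Lemma 6.** *We have $\langle|K|\rangle\lesssim LD$.*

*Proof.* The *total* of a staircase is the sum of the signs of its turns. It is zero for a closed staircase. For an open one it lies in $\{-1,0,1\}$ and is determined by the first and last directions.

Flipping a tied corner cell does not change the total of its staircase. To see this, suppose that an open $\{\mathsf E,\mathsf N\}$-staircase begins with $\mathsf E\mathsf N$. The arrow entering its first point must be $\mathsf S$, so the corner cell of the first turn is unhappy. The other beginnings, endings and types are symmetric.

Call a staircase *short* if it has at most $6L$ steps in one of its two directions, and *long* otherwise. This property is also unchanged by these flips. Let $B$ count the short staircases with nonzero total. Each has at most $12L$ turns.

Apply Lemma 5 with $w$ equal to the total on the tied corner cells of these staircases, and zero elsewhere. The sum in that lemma is $B+\mathcal O(U)$. Hence $\langle B\rangle\lesssim D+\sqrt{DL\langle B\rangle}$, which gives $\langle B\rangle\lesssim LD$. By Lemma 4, it remains to show that $|K|\lesssim B+X$.

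Let $K_{\mathsf{EN}}$ be the sum of the totals of type $\{\mathsf E,\mathsf N\}$, and similarly for the other types. The numbers of turns into and out of direction $\mathsf N$ differ by $\mathcal O(X)$. This says that $K_{\mathsf{EN}}=K_{\mathsf{NW}}+\mathcal O(X)$. Treating the other directions in the same way gives
$$K=4K_{\mathsf{EN}}+\mathcal O(X)=4K_{\mathsf{ES}}+\mathcal O(X).$$
If all open $\{\mathsf E,\mathsf S\}$-staircases are short, then $|K_{\mathsf{ES}}|\le B$ and we are done. Otherwise fix a long one, $\gamma'$. We show that it shares a crossing with every long open $\{\mathsf E,\mathsf N\}$-staircase $\gamma$. Since the latter are point-disjoint, this gives $|K_{\mathsf{EN}}|\le B+X$.

Lift both paths to the plane. By symmetry, assume that $\gamma$ has at least as many $\mathsf E$-steps as $\gamma'$. Splitting $\gamma'$ in two gives a subpath $\gamma''$ with at least $3L$ steps $\mathsf S$ and at most half of the $\mathsf E$-steps, rounded up. As $2L\mathbb Z^2\subseteq\Lambda$, we can choose the lift of $\gamma''$ so that:

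- its horizontal range lies strictly inside that of $\gamma$;
- it starts between 1 and $2L$ units above the highest point of $\gamma$ on the same vertical line.

The path $\gamma''$ descends by at least $3L$ and $\gamma$ never descends, so they meet. They enter their first common point along different arrows, so that point is a crossing. ∎

**Lemma 7.** *We have $\langle\mathbf 1_{\text{not frozen}}\rangle\lesssim\langle Q\rangle/L+L^2D$.*

*Proof.* Let $Z$ count the closed staircases that have a turn. Consider a state that is not frozen and has no facet and no neck. It has a turn. It has no crossing, since every crossing is at the end of a facet, so its arrows form disjoint cycles. Two consecutive turns of the same sign would bound a facet. Thus signs alternate on every cycle, and $Z\ge1$. By Lemma 4, it suffices to bound $\langle Z\rangle$.

Consider a staircase $\gamma$ counted by $Z$, say with $p$ steps $\mathsf E$, $q$ steps $\mathsf N$ and $Q_\gamma$ turns. Both $p$ and $q$ are positive multiples of $L$. Put
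$$\ell(x,y)=x/p-y/q,\qquad\kappa=(1/p+1/q)/2\le1/L.$$
The function $\ell$ is periodic along a lift of $\gamma$, and its oscillation there is at most 1. Let $\bar\ell$ be its average over the $p+q$ points of a period. Give a turn of sign $s$, whose corner cell has center $o$, the weight
$$w=\ell(o)-\bar\ell+s\kappa/(p+q).$$
Then $|w|\le2$. Flipping a tied corner cell reverses $s$ and lowers $\bar\ell$ by $2s\kappa/(p+q)$. So the flip preserves the weight of that cell.

If the turn is at the point $z$, then $\ell(o)=\ell(z)-s\kappa$. The sum of $s\ell(z)$ over all turns is the increase of $\ell$ along the $\mathsf E$-steps, which is 1. The signs sum to zero. Therefore
$$\sum_{\text{turns of }\gamma}sw\ \ge\ 1-\kappa Q_\gamma\ \ge\ 1-Q_\gamma/L.$$
Sum over $\gamma$ and apply Lemma 5. Unhappy corner cells contribute $\mathcal O(U)$. We obtain
$$\langle Z\rangle\lesssim\langle Q\rangle/L+D+\sqrt{D\langle Q\rangle}\lesssim\langle Q\rangle/L+LD.\qquad∎$$

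**Lemma 8.** *The minimum of $D(g)/\|g\|^2$ over nonzero $g$ vanishing on frozen states is $\Theta(L^{-3})$. This order is attained by a function supported on states of energy $4L$.*

*Proof.* Let $b(\sigma)$ be the number of blue cells. On tied corner cells put $w=(b(\sigma)-\sigma(v)/2)/|\Gamma|$, which is unchanged by flipping $v$. On necks put $w=0$. The sum in Lemma 5 is $(bK-Q/2)/|\Gamma|+\mathcal O(U)$. Hence
$$\langle Q\rangle\lesssim L^2\Big(\langle|K|\rangle+D+\sqrt{D\langle Q\rangle}\Big).$$
Lemma 6 now gives $\langle Q\rangle\lesssim L^4D$, and Lemma 7 gives $\|g\|^2\lesssim L^3D$.

For the converse we use a diagonal stripe. Consider functions $\eta:\mathbb Z_{2L}\to\mathbb Z$ with steps $\pm1$ and $\eta(i)\equiv i\pmod2$. Since $(L,L)\in\Lambda$, each one describes a closed path through the points with $x+y=i$ and $x-y=\eta(i)$.

For $|\eta|,|\eta'|\le L/10$, color blue exactly the cells between the paths of $\eta$ and $\eta'+2\lfloor L/4\rfloor$. This state has energy $4L$, is not frozen, and has no unhappy cell. Each tied flip changes one value of $\eta$ or $\eta'$ by 2.

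Let $\bar\eta$ be the mean of $\eta$. Put $f(\eta)=\max(L/40-|\bar\eta|,0)$ if the oscillation of $\eta$ is at most $L/40$, and $f(\eta)=0$ otherwise. Let $g=f(\eta)f(\eta')$ on the states above, and $g=0$ elsewhere.

By Hoeffding's inequality, only an $e^{-\Omega(L)}$ fraction of the $\binom{2L}{L}$ step sequences have oscillation above $L/50$. Summing over vertical shifts gives $\sum_\eta f(\eta)^2\gtrsim L^3\binom{2L}L$.

Each step sequence has $\mathcal O(L)$ relevant shifts and at most $2L$ flips. Apart from the exponentially rare sequences, a flip changes $f$ by at most $1/L$. So the squared changes of $f$ sum to $\mathcal O\big(\binom{2L}L\big)$. Thus $D(g)\lesssim L^{-3}\|g\|^2$. ∎

### 3.3 Relaxation Time

The form $D$ measures single flips, whereas a round updates a whole class. The following lemma connects the two.

**Lemma 9.** *Let $A_v$, $v\in\Gamma$, be idempotent non-expanding maps of a metric space, which commute for non-adjacent cells. Put $e_v(x)=\operatorname{dist}(x,A_vx)$. Suppose that $x$ is fixed by the maps of one class. Apply the maps of the other class one at a time to obtain $x'$, and let $\Delta_u$ be the distance moved when $A_u$ is applied. Then $\sum_ve_v(x')^2\le64\sum_u\Delta_u^2$.*

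*Proof.* The maps just applied fix $x'$. Let $v$ be in the first class. Applying $A_u$ cannot increase $e_v$ if $u$ and $v$ are not adjacent. Otherwise it increases $e_v$ by at most $2\Delta_u$, by the triangle inequality. Hence $e_v(x')\le2\sum_{u\sim v}\Delta_u$. Square and sum over $v$. ∎

*Proof of Theorem 3, parts 1 and 2.* Let $\Pi_i$ be the product of the $P_v$ over class $i$, acting on functions that vanish on frozen states. It is an orthogonal projection. Its entries are the transition probabilities of a round that updates class $i$ without lowering the energy.

Put $\phi=\Pi_1\Pi_0g$. Lemma 9 and Pythagoras' theorem give $D(\phi)\le64(\|g\|^2-\|\phi\|^2)$. With Lemma 8, this yields $\|\Pi_1\Pi_0\|\le1-\Omega(L^{-3})$.

Order the non-frozen states by energy. The two-round transition matrix is block triangular, and its diagonal blocks form $\Pi_1\Pi_0$. Its spectral radius is therefore at most $1-\Omega(L^{-3})$. So the process freezes almost surely, the periodicity is at most two, and $\tau\lesssim L^3$.

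Now take $g$ from Lemma 8. The projections in one class commute, so $\|g-\Pi_ig\|^2\le D(g)$. By the triangle inequality, $\|\Pi_0g-\Pi_1\Pi_0g\|^2\le4D(g)$. Hence
$$\|\Pi_1\Pi_0g\|^2\ge\|g\|^2-5D(g).$$
The symmetric nonnegative matrix $\Pi_0\Pi_1\Pi_0$, restricted to energy $4L$, thus has largest eigenvalue $\rho\ge1-\mathcal O(L^{-3})$. By Perron–Frobenius, some probability vector $\nu$ is an eigenvector for $\rho$. It satisfies $\nu\Pi_0=\nu$, and so $\nu\Pi_1\Pi_0=\rho\nu$.

Started from $\nu$, the process is not frozen after $2t$ rounds with probability at least $\rho^t$. Round 1 overwrites class 1, so this process is realized by any $\xi_0$ that agrees with the initial state on class 0. For even $L$ we may take $\xi_0$ equal to the initial state. This proves part 2 and $\tau\gtrsim L^3$. ∎

### 3.4 Stabilization Time

*Proof of Theorem 3, part 3.* The state $\sigma_0$ has energy at most $2h$. We argue from an arbitrary state with this property. Let $\mu_t$ be the law of $\sigma_t$, and put $D_t=D(\sqrt{\mu_t})$ and $t_0=L^5$. For $g=\sqrt{\mu_t}$, the brackets of Section 3.2 are expectations in round $t$.

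**Claim 5.** $\sum_{t=2}^{t_0}D_t\lesssim(h+1)\log L$.

Let $M_v$ be the Markov kernel that updates $v$. Give probability measures the distance $\|\sqrt\mu-\sqrt{\mu'}\|$. Markov kernels do not expand this distance, so the $M_v$ satisfy the assumptions of Lemma 9.

On each pair $\{\sigma,\sigma^v\}$, the vector $\sqrt{\mu M_v}$ lies on the line onto which $P_v$ projects. It has the same length as $\sqrt\mu$, and the angle between them is at most $\pi/2$. Hence
$$\|\sqrt\mu-P_v\sqrt\mu\|^2\le e_v(\mu)^2\le2\|\sqrt\mu-P_v\sqrt\mu\|^2.\tag2$$

Let $H$ denote Shannon entropy, and let $r$ be the probability under $\mu$ that $v$ is unhappy. Averaging the masses $\alpha,\alpha'$ of a tied pair gains entropy at least $(\sqrt\alpha-\sqrt{\alpha'})^2/2$, by Pinsker's inequality. By concavity, merging the remaining pairs loses at most the binary entropy of $r$, which is at most $r\ln(e/r)$. Therefore
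$$\|\sqrt\mu-P_v\sqrt\mu\|^2\le H(\mu M_v)-H(\mu)+r\ln(e^2/r).\tag3$$

Sum (3) over the single-cell updates in rounds $2,\dots,t_0$. The entropy terms telescope. Their sum is at most the logarithm of the number of states of energy at most $2h$, and there are at most $2(2|\Gamma|+1)^{2h}$ such states.

The values of $r$ sum to at most $h$, since each unhappy flip lowers the energy by at least 2. Also,
$$r\ln(1/r)\le r\ln(|\Gamma|t_0)+1/(|\Gamma|t_0).$$
So the right sides of (3) sum to $\mathcal O((h+1)\log L)$. Claim 5 follows from (2) and Lemma 9, applied to each round.

**Claim 6.** $\sum_{t=2}^{t_0}\mathbb E[Q(\sigma_t)]\lesssim L^4+L^3\sum_{t=2}^{t_0}D_t$.

Let $\beta_t$ be the sum of $\sigma_t$ over class $t\bmod2$. Let $A$ be the other class, which is updated next. The neighbors of a cell $v$ have color sum $\sigma_t(v)(4-2a(v))$, and adding this over $v\in A$ gives $4\beta_t$. Given $\sigma_t$, the variance of $\beta_{t+1}$ is the number $V_t$ of tied cells in $A$. Its mean is $\beta_t+\delta_t$, where
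$$2\delta_t=\sum_{v\in A,\ a(v)=1}\sigma_t(v)+\mathcal O(U).$$

Let $K_A$ be the sum of the signs of the turns with corner cell in $A$. Let $Y_A$ be the sum of the colors of the necks in $A$. Then
$$\sum_{v\in A}\sigma_t(v)a(v)=2\delta_t+2K_A+2Y_A+\mathcal O(U).$$

We evaluate the left side in a second way. Label each arrow by the color of its adjacent cell in $A$, so that the left side is the sum of all labels. Assign half of each label to each end of its arrow. Where a boundary goes straight, the two labels cancel. At a turn, both labels equal the sign of the turn if its corner cell is in $A$, and both equal the opposite sign otherwise. The left side is thus $K_A-(K-K_A)+\mathcal O(X)$. Comparing the two expressions,
$$2\delta_t=-K-2Y_A+\mathcal O(U+X).$$

Apply Lemma 5 with $w=\beta_t/|\Gamma|$ on the necks in $A$ and zero elsewhere. Together with Lemma 4, it gives
$$|\mathbb E[\beta_tY_A]|\lesssim L^2\sqrt{D_t\,\mathbb E[Y]}\lesssim L^3D_t.$$
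Lemmas 4 and 6 bound the other terms, so $|\mathbb E[\beta_t\delta_t]|\lesssim L^3D_t$. Since
$$\mathbb E[\beta_{t+1}^2]-\mathbb E[\beta_t^2]\ge\mathbb E[V_t]+2\mathbb E[\beta_t\delta_t]$$
and $\beta_t^2\lesssim L^4$, summing gives $\sum_t\mathbb E[V_t]\lesssim L^4+L^3\sum_tD_t$.

Whether a cell is tied depends only on its neighbors. So $\sigma_t$ has $V_t+V_{t-1}$ tied cells, and $Q(\sigma_t)\le V_t+V_{t-1}+4U$. As $V_1\le|\Gamma|$, this proves Claim 6.

Lemma 7 and Claims 5 and 6 now give
$$\sum_{t=0}^{t_0}\mathbb P[\sigma_t\text{ is not frozen}]\lesssim L^3+hL^2\log L.\tag4$$
Since $h\le2L^2$, the right side is $o(t_0)$. The terms on the left are non-increasing, so $\sigma_{t_0}$ is frozen with probability at least $1/2$.

The energy never increases, and the argument is symmetric in the two classes. We can therefore apply (4) again after every $t_0$ rounds. The expected freezing time is at most twice the bound in (4). ∎

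## 4 Asynchronous Updates

In *zero-temperature Glauber dynamics*, each node applies the rule of RMM at the rings of its own rate-one Poisson clock. Absorbing components and the relaxation time are defined as before.

**Corollary 10.** *The relaxation time of zero-temperature Glauber dynamics is $\Theta(L^3)$ on the $L\times L$ torus for large $L$. It is $2^{\Omega(n)}$ on the tori of Theorem 2.*

*Proof.* Section 3.2 does not use the two classes, so it also holds for $\Gamma=\mathbb Z_L^2$. The generator on non-frozen states is block triangular with respect to energy, and its diagonal blocks form $-\sum_v(\mathrm{Id}-P_v)$. The inverse relaxation time is therefore the minimum in Lemma 8.

For $d\ge3$, take the colorings given by down-sets that contain no terminal. They are transient by the argument of Claim 4. By the proof of Claim 3, the transition rates among them are symmetric, and the process leaves this set only by coloring a terminal blue. By Claim 2, the exit rate averaged over the set is at most $n\theta/(1-n\theta)$. This average is the Rayleigh quotient of the constant function, so it bounds the smallest decay rate from above. ∎

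## 5 Conclusion

We showed that RMM on the torus with $d$ equal sides has polynomial worst-case stabilization time exactly when $d\le2$. In dimension two, the slowest decay has the time scale $L^3$ of a diagonal stripe. From dimension three on, the coloring itself can provide the tuning that the example of [16] builds into the graph.

Two questions remain. We expect that $T^*=\Theta(L^3)$ in dimension two, but our upper bound is larger by a factor of $L\log L$ for colorings with many bichromatic edges. For $d\ge3$, our slow colorings are highly structured, and it is open whether a uniformly random coloring leads to superpolynomial stabilization with high probability.

## A Appendix: Proof of Lemma 1

We use the usual potential for threshold dynamics [7, 12], namely $\Phi(\xi)=\sum_v|S_v(\xi)|\in\{0,\dots,2m\}$. Call $\xi'$ a *successor* of $\xi$ if $\xi'(v)S_v(\xi)=|S_v(\xi)|$ for all $v$. RMM moves to a uniformly random successor, and
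$$\Phi(\xi)=\sum_v\xi'(v)S_v(\xi)=\sum_v\xi(v)S_v(\xi')\le\Phi(\xi').$$
Equality holds exactly when $\xi$ is also a successor of $\xi'$. So transitions inside a strongly connected component go both ways, and transitions out of it increase $\Phi$. The process visits at most $2m+1$ components.

Fix a non-absorbing component. Let $\pi(\xi)\le2^n$ be the number of successors of $\xi$. Let $u(\xi)$ be the expected exit time, with $u=0$ outside the component. Inside it, $\pi(\xi)=\sum_{\xi'}(u(\xi)-u(\xi'))$, where $\xi'$ ranges over successors. Multiplying by $u(\xi)$ and summing gives
$$\sum_\xi\pi(\xi)u(\xi)=\sum\big(u(\xi)-u(\xi')\big)^2,$$
where the right side counts each adjacent pair inside the component and each exit once.

The left side is at most $4^n\max u$. A path of at most $2^n$ transitions leads from a maximizer of $u$ out of the component, so the right side is at least $(\max u)^2/2^n$. Hence $\max u\le8^n$, which proves the first bound.

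By Markov's inequality and the Markov property, $\mathbb P[T>k\lceil eT^*\rceil]\le e^{-k}$ from every coloring. This proves the second bound.

The transition matrix restricted to the component is self-adjoint in $\ell^2(\pi)$, so its norm is at most $e^{-1/\tau}$. Since $\pi\ge1$ and $\sum\pi\le4^n$, the process stays in the component for $t$ rounds with probability at most $\min(1,2^ne^{-t/\tau})$. Summing over $t$ gives $\max u\le n\tau+\tau+2$, which proves the third bound. ∎
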